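\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\wid}{\mathrm{wd}}
\newcommand{\br}{\mathrm{br}}
\newcommand{\on}{\mathsf{on}}
\newcommand{\al}{\mathsf{alarm}}
\renewcommand{\phi}{\varphi}

\title{The Tractability Frontier of Structure-Based Causality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deciding actual causality is intractable under each of the three Halpern--Pearl definitions. Eiter and Lukasiewicz found restrictions on the causal network that help, but it has not been known which restrictions are necessary. We answer this for effects that concern a single variable, assuming $\mathrm{FPT}\ne\mathrm{W}[1]$. Under the modified definition, causality is decidable in polynomial time on a recursively enumerable class of networks if and only if their moral ancestral graphs have bounded treewidth. Under the original definition, the exact condition is that a larger parameter, \emph{breadth}, be bounded. Bounded breadth is also necessary under the updated definition. It is sufficient there if out-degrees are bounded, but not in general. The three definitions thus have three different frontiers, and two of them are NP-hard even on trees. We obtain corresponding results for responsibility and blame. The main tool is a new theorem on acyclic graphs of large treewidth.
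\end{abstract}

\section{Introduction}

Counterfactual accounts of causality, such as that of Lewis \cite{Lewis}, say that a cause is something on which the effect depends. Halpern and Pearl made this idea precise using structural equations. Their definition now exists in three versions: the \emph{original} \cite{HP01}, the \emph{updated} \cite{HP05}, and the \emph{modified} \cite{H15} HP definition.

All three are hard to compute. Eiter and Lukasiewicz \cite{EL02} showed that causality under the original definition is $\Sigma_2^P$-complete. Aleksandrowicz, Chockler, Halpern, and Ivrii \cite{ACHI} introduced the classes $D_k^P$ and showed that the updated definition is $D_2^P$-complete. The modified definition is $D_1^P$-complete \cite{H15}.

Aleksandrowicz et al.\ wanted to know where this difficulty comes from, and examined the clauses of the definition one at a time. The causal network plays almost no role in their analysis. Their $\Sigma_2^P$-hardness proof uses a network with no edges, and puts the whole instance in the formula describing the effect. Typically, though, the effect is simple: the bottle shatters, or the prisoner dies. What is complicated is the network leading to it. This raises the question of \emph{which networks allow causality to be decided efficiently}.

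The closest earlier work is that of Eiter and Lukasiewicz \cite{EL06}, which builds on that of Hopkins \cite{Hop}. For the original definition and variables with boundedly many values, they gave polynomial-time algorithms for trees of bounded in-degree and for networks that decompose into a chain of bounded pieces. Other work restricts the equations, as in databases \cite{MGMS}, team plans \cite{AHL}, and fault trees \cite{CLS}, or studies the different problem of satisfiability of causal formulas \cite{GGW}. We know of no earlier necessary and sufficient condition on the network, for any of the definitions.

We give such conditions in terms of two parameters. The \emph{width} of a network is the largest treewidth of the moral graph on a variable and its ancestors. Its \emph{breadth} is the largest number of variables that can be set simultaneously without any of them being screened off from the effect by the others. Width never exceeds breadth. Assuming $\mathrm{FPT}\neq\mathrm{W}[1]$, we prove the following for every recursively enumerable class of networks (Theorem~\ref{main}).
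\begin{itemize}
\item The modified definition is tractable if and only if the class has bounded width.
\item The original definition is tractable if and only if the class has bounded breadth.
\item The updated definition is tractable only if the class has bounded breadth. The converse holds for classes of bounded out-degree, but fails in general.
\end{itemize}
In particular, the original and updated definitions are NP-hard on trees of in-degree two, so the bound on the number of values in \cite{EL06} cannot be removed. If that number is fixed, bounded width suffices for all three definitions. For the modified definition, we show that width still determines the complexity in that setting, up to quasipolynomial time.

The first statement resembles the theorems that bounded treewidth is necessary for constraint satisfaction \cite{GSS,Grohe} and for probabilistic inference \cite{CSH,KBG}, but does not follow from them. Their proofs use a free choice of value at every vertex. In a causal model, a variable is determined by its parents, and such determinism can make networks of large treewidth easy for other tasks \cite{Dar}. We can free a variable by intervening on it, but doing so cuts its incoming edges. That may destroy the treewidth, and may disconnect its ancestors from the effect. Our main technical result (Theorem~\ref{supply}) shows that enough interventions can always be placed without doing either.

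Our lower bounds concern general models, not binary ones. Two further cases remain open: the updated definition on classes of bounded breadth and unbounded out-degree, and the exact frontier of the original and updated definitions when the number of values is fixed.

Section~\ref{review} recalls the definitions of causality, and Section~\ref{graphs} the graph theory and complexity theory that we use. Section~\ref{results} contains the classification, and Section~\ref{resp} extends it to responsibility and blame. The longer proofs are in the appendix.

\section{Causal Models and the HP Definitions: A Review}\label{review}

\subsection{Causal models}

A \emph{network} is a finite directed acyclic graph $G$, whose vertex set $\V$ is the set of endogenous variables. A \emph{causal model $M$ on $G$} gives each $V\in\V$ a finite range and an equation $F_V$. The equation determines $V$ from its parents in $G$ and from the \emph{context} $\vec u$, a setting of the exogenous variables. In each context the equations have a unique solution. We call it the \emph{actual} one and mark its values with a star.

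An \emph{intervention} $\vec S\gets\vec s$ replaces the equations for $\vec S$ by constants. We write $(M,\vec u)\models[\vec S\gets\vec s]\phi$ if $\phi$ holds in the resulting solution. Throughout, the effect $\phi$ is a Boolean combination of events $Y=y$ about \emph{one} variable $Y$. Without some such restriction, the problem is hard even on edgeless networks \cite{ACHI}.

In the input to an algorithm, ranges are listed explicitly and equations are given by Boolean circuits. For bounded in-degree, this is polynomially equivalent to giving tables.

An equation may ignore some parents. Nothing changes if every edge is required to be a real dependence. To see this, give each variable an extra bit, equal to the parity of its parents' extra bits, and let $\phi$ ignore it. Witnesses in the definition below project to, and lift from, the model without these bits.

\subsection{Causality}

\begin{definition}[\cite{HP01,HP05,H15}]
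$\vec X=\vec x$ is a \emph{cause} of $\phi$ in $(M,\vec u)$ if the following hold.
\begin{description}
\item[AC1.] $\vec X=\vec x$ and $\phi$ are true in the actual solution.
\item[AC2.] There is a \emph{witness} $(\vec W,\vec w,\vec x')$, with $\vec W\subseteq\V-\vec X$, such that
\[
\text{(a)}\qquad (M,\vec u)\models[\vec X\gets\vec x',\vec W\gets\vec w]\neg\phi,
\]
and such that the appropriate condition below holds, where $\vec Z=\V-(\vec X\cup\vec W)$.
\begin{itemize}
\item Original, (b$^o$): $(M,\vec u)\models[\vec X\gets\vec x,\vec W\gets\vec w,\vec Z'\gets\vec z^*]\phi$ for all $\vec Z'\subseteq\vec Z$.
\item Updated, (b$^u$): $(M,\vec u)\models[\vec X\gets\vec x,\vec W'\gets\vec w,\vec Z'\gets\vec z^*]\phi$ for all $\vec W'\subseteq\vec W$ and $\vec Z'\subseteq\vec Z$.
\item Modified: $\vec w=\vec w^*$.
\end{itemize}
\item[AC3.] No strict subset of $\vec X$ satisfies AC2.
\end{description}
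Each conjunct of a cause is \emph{part of a cause}.
\end{definition}

It helps to restate (b$^u$). Let $c(V)$ be the value of $V$ in $\vec w$ if $V\in\vec W$, and its actual value otherwise. Then (b$^u$) says that
\begin{equation}\label{bu}
(M,\vec u)\models[\vec X\gets\vec x,\vec S\gets c(\vec S)]\phi\qquad\text{for all }\vec S\subseteq\V-\vec X .
\end{equation}

\section{Relevant Graph Parameters and Complexity Classes}\label{graphs}

A \emph{funnel} is a network with exactly one sink. For a vertex $Y$ of $G$, let $G_Y$ be the funnel induced by $Y$ and its ancestors. A \emph{relay} is a vertex with exactly one incoming and one outgoing edge. \emph{Suppressing} relays replaces each maximal path through relays by a single edge, which may create parallel edges. The \emph{moral graph} of a network joins every two parents of a common child and forgets directions. Treewidth ($\tw$), minors, subdivisions, and distance always refer to the underlying undirected graph.

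\begin{definition}
The \emph{width} $\wid(G)$ is the largest treewidth of the moral graph of $G_Y$, over all vertices $Y$. A set $S$ is \emph{exposed} to $Y$ if each member of $S$ has a directed path to $Y$ that contains no other member. The \emph{breadth} $\br(G)$ is the largest size of a set exposed to some vertex.
\end{definition}

We have $\wid(G)\le\br(G)$. Indeed, list $G_Y$ in topological order as $V_1,\dots,V_n$, and let $B_i$ consist of the vertices before $V_i$ that have a child among $V_i,\dots,V_n$. Each $B_i$ is exposed to $Y$, and the sets $B_i\cup\{V_i\}$ form a path decomposition of the moral graph. In the other direction, a directed path with a private extra parent at each vertex has width $2$ and arbitrarily large breadth.

We use the following known facts.
\begin{description}
\item[T1.] Taking minors does not increase treewidth. Subdividing edges does not raise it above $\max(\tw,2)$. Contracting disjoint connected sets of at most $s$ vertices divides $\tw+1$ by at most $s$.
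\item[T2.] There is a constant $\alpha$ such that, for $n\ge2$, every graph of treewidth at least $n^\alpha$ has every $n$-vertex planar graph as a minor \cite{CC,RST}. If the planar graph has maximum degree at most $3$, a subdivision of it occurs as a subgraph.
\item[T3.] For every $k$ there is a planar graph, a \emph{wall}, with $O(k^2)$ vertices, all of degree $2$ or $3$, and with treewidth at least $k$.
\item[T4.] Consider a constraint satisfaction problem (CSP) with domains of size at most $r$, where $r\geq2$. If the graph joining variables that share a constraint has treewidth $k$, the CSP can be solved in time $r^{O(k+1)}$ times a polynomial \cite{Freuder,Bod}.
\end{description}

A problem with parameter $k$ is in FPT if it can be solved in time $f(k)N^{O(1)}$ on inputs of length $N$, for a computable $f$. The \textsc{Clique} problem asks whether a graph $J$ has $g$ pairwise adjacent vertices. A problem is \emph{W[1]-hard} if \textsc{Clique} reduces to it in time $f(g)|J|^{O(1)}$, with the new parameter at most $f(g)$. Such a problem is in neither P nor FPT unless $\mathrm{FPT}=\mathrm{W}[1]$ \cite{DF}. For our problems the parameter is $|\V|$.

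\section{Complexity for a Class of Networks}\label{results}

For a class $\G$ of networks, let
\[
L^m(\G)=\{\langle M,\vec u,\phi,\vec X,\vec x\rangle: M\text{ is a model on some }G\in\G\text{, and }\vec X=\vec x\text{ is a cause of }\phi\text{ in }(M,\vec u)\},
\]
where the modified definition is used. Define $L^o(\G)$ and $L^u(\G)$ in the same way for the original and updated definitions. The network is part of the input, and its membership in $\G$ is a promise that algorithms need not check.

\subsection{The modified definition}

\begin{theorem}\label{mupper}
For models on $G$ with ranges of size at most $r$, where $r\ge2$, causality under the modified definition can be decided in time $r^{O(\wid(G)+1)}$ times a polynomial.
\end{theorem}
\begin{proof}
AC1 is checked by solving the equations. For $\vec S\subseteq\vec X$, let $\Gamma_{\vec S}$ be the following CSP on the variables of $G_Y$. The value of $Y$ must falsify $\phi$, and each $V\notin\vec S$ must either obey its equation or have its actual value.

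A witness for $\vec S$ gives a solution of $\Gamma_{\vec S}$. Conversely, a solution gives a witness, with $\vec W$ the set of variables outside $\vec S$ that have their actual values. Enlarging $\vec S$ only removes constraints. Hence AC2 and AC3 hold if and only if $\Gamma_{\vec X}$ is solvable and no $\Gamma_{\vec X-\{X\}}$ with $X\in\vec X$ is. The constraint graphs are subgraphs of the moral graph of $G_Y$, so T4 applies.
\end{proof}

For the lower bound we look for a subnetwork whose sources can deliver an independent value to every vertex that needs one.

\begin{definition}
A funnel $D$ is \emph{$C$-supplied} if for each non-relay vertex $V$ there is a directed path $Q_V$ in $D$ from a source of $D$ to $V$, such that no vertex lies on more than $C$ of these paths.
\end{definition}

\begin{theorem}\label{supply}
There is a constant $C$ such that, for all $k\ge2$, every funnel of treewidth at least $k^C$ has a subgraph that is a $C$-supplied funnel, has the same sink, and has treewidth at least $k$.
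\end{theorem}
\begin{proof}[Proof outline]
We first find a subdivided wall whose edges change direction many times, and connect it to the sink. After some contractions, only branch vertices of the wall and sources have more outgoing than incoming edges. The remaining obstacle is a large region where all vertices have two edges of each kind. We create sources throughout such regions, using a second wall to choose places where the cuts preserve large treewidth. A counting argument then shows that every set $U$ of non-sources is entered by $\Omega(|U|)$ edges, and a maximum flow gives the paths. Appendix~\ref{appA} has the full proof.
\end{proof}

A \emph{binary CSP of order $g$} consists of a set $\Delta$ with $|\Delta|\ge2$ and nonempty relations $R_{ij}\subseteq\Delta^2$ for distinct $i,j\le g$. A solution is a tuple $(a_1,\dots,a_g)$ with $(a_i,a_j)\in R_{ij}$ for all $i\neq j$. Every wide network can express every such problem.

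\begin{theorem}\label{embed}
There is a constant $\gamma$ with the following property. Let $g\ge2$ and $\wid(G)\ge g^\gamma$. For each binary CSP $\Gamma$ of order $g$ over $\Delta$, there are a model on $G$ with ranges of size at most $|\Delta|^\gamma$, a nonempty set $\vec X$, and a variable $Y$ such that, under the modified definition and for each $X\in\vec X$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\Gamma$ has a solution;
\item[(ii)] $\vec X=\vec\bot$ is a cause of $Y=\bot$;
\item[(iii)] $X=\bot$ is part of a cause of $Y=\bot$.
\end{enumerate}
The model can be built in polynomial time from $\Gamma$ and a string of length $|G|^{O(1)}$ that is computable from $G$ and $g$ alone.
\end{theorem}
\begin{proof}[Proof outline]
We encode $\Gamma$ in a grid minor of the funnel given by Theorem~\ref{supply}, and take $\vec X$ to be its set of sources. A value for $V$ is chosen at the start of $Q_V$ and copied along that path. A violated constraint produces the value $\bot$, which travels to $Y$. Appendix~\ref{appB} has the full proof.
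\end{proof}

\subsection{The original and updated definitions}

The algorithms rest on a screening observation of the kind used in \cite{Hop,EL06}. Fix $Y$. For $S\subseteq\V$, let $A(S)$ be the set of vertices with a directed path to $Y$ disjoint from $S$. Let $\partial S$ be the set of members of $S$ with a directed path to $Y$ that contains no other member. The set $\partial S$ is exposed, so $|\partial S|\le\br(G)$.

\begin{lemma}\label{screen}
Two interventions that both set all of $\partial S$, and that coincide on $A(S)\cup\partial S$, give $Y$ the same value.
\end{lemma}
\begin{proof}
The set $A(S)\cup\partial S$ contains $Y$ and all parents of vertices in $A(S)$. By induction in topological order, the two solutions agree on this set.
\end{proof}

\begin{theorem}\label{ouupper}
If $\G$ has bounded breadth, then $L^o(\G)$ is in P. If $\G$ also has bounded out-degree, then $L^u(\G)$ is in P.
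\end{theorem}
\begin{proof}
Let $b$ bound the breadth. By Lemma~\ref{screen}, if $\vec X$ satisfies AC2, then so does $\partial\vec X$. We can therefore reject unless $\vec X=\partial\vec X$. In that case $|\vec X|\le b$, and AC3 needs at most $2^b$ tests of AC2. Variables outside $G_Y$ can now be discarded.

A proposed witness can be checked in polynomial time. For if an intervention on a set $S$ violates (b$^o$) or (b$^u$), it still does so after the quantified subsets are intersected with $\partial S$. So only subsets of size at most $b$ need be tried. It remains to reduce the candidate witnesses to polynomially many.

For the original definition, take a witness, put $S=\vec X\cup\vec W$, and replace $\vec W$ by $\vec W_0=\vec W\cap\partial S$. By Lemma~\ref{screen}, (a) is preserved. The new intervention in (b$^o$) for a set $\vec Z'$ coincides on $A(S)\cup\partial S$ with the old one for $\vec Z'-\vec W$. So (b$^o$) is preserved too, and witnesses with $|\vec W|\le b$ suffice.

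For the updated definition, let $d$ bound the out-degree. We first show that $G_Y$ has boundedly many non-relays. In-degrees are at most $b$, as is the number of sources. Call a vertex with two or more parents a \emph{collider}. A shortest directed path to $Y$ has no chords, so each collider on it has a parent off it. These parents form an exposed set, so the path has at most $bd$ colliders. A spanning tree of shortest paths to $Y$ therefore has at most $b^{bd}$ leaves, and $G_Y$ has at most $bd\cdot b^{bd}$ colliders. Counting edges gives
\[
\sum_{V\ne Y}(\mathrm{outdeg}(V)-1)\le\sum_{V\text{ a collider}}(\mathrm{indeg}(V)-1),
\]
which bounds the number of vertices with two or more children.

The relays outside $\vec X$ thus form boundedly many maximal paths, which we call \emph{chains}. Fix a witness, with $c$ as in (\ref{bu}), and a chain $V_1\to\dots\to V_n$ that meets $\vec W$. Let $V_i$ be its last member in $\vec W$. Let $f_j(v)$ be the value of $V_n$ when $V_j$ is set to $v$ and no later vertex of the chain is set.

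The rest of $G_Y$ sees the chain only through $V_n$. The subsets $\vec S$ in (\ref{bu}) that meet the chain give $V_n$ exactly the values in
\[
E=\{f_j(c(V_j)):1\le j\le n\}.
\]
So any change to $c$ on the chain that adds nothing to $E$ preserves (\ref{bu}). We make two such changes. First, if $c(V_j)$ is actual for some $j<i$, we make $c(V_1)$ actual. Second, we put $V_1,\dots,V_{i-1}$ in $\vec W$ and give $V_2,\dots,V_{i-1}$ the values that the equations compute from $c(V_1)$. Neither change affects (a), since $V_i$ is set.

On each chain, the witness is now either empty or described by $i$, $c(V_1)$, and $c(V_i)$. There are polynomially many witnesses of this form.
\end{proof}

The lower bound exploits the quantification over $\vec Z'$. Resetting a variable on a path restarts the computation along that path. A single path can therefore compare every pair of values that enter it.

\begin{theorem}\label{oulower}
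If $\G$ is recursively enumerable and has unbounded breadth, then $L^o(\G)$ and $L^u(\G)$ are W[1]-hard. Both problems are NP-hard on trees directed towards a root with in-degree at most two. All of this holds for singleton causes.
\end{theorem}
\begin{proof}
Let $(J,g)$ be an instance of \textsc{Clique} with $g\ge2$. Enumerate $\G$ until a network $G$ of breadth at least $g^g$ appears. We use a variable $X$ with range $\{0,\on\}$ and variables $S_1,\dots,S_g$ with range $\{0\}\cup V(J)$. These variables, and all those not mentioned below, have the constant equation $0$.

Suppose first that some vertex $Y$ has more than $g$ parents. Choose $X,S_1,\dots,S_g$ among them. Let $Y=1$ if $X=\on$ and the $S_i$ hold a $g$-clique, and $Y=0$ otherwise. A clique gives a witness with $\vec W=\{S_1,\dots,S_g\}$. Conversely, no witness has $Y\in\vec W$, so (a) yields a clique. Hence $X=0$ is a cause of $Y=0$ if and only if $J$ has a $g$-clique.

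Now suppose that in-degrees are at most $g$. An exposed set of size $g^g$ is the set of leaves of a tree directed towards its root. Some path from a leaf to the root then passes through at least $g$ branching vertices. Let $X$ be that leaf, and let $P_1,\dots,P_g$ be the first $g$ branching vertices. Let $S_i$ be a parent of $P_i$ in the tree that is off the path, and put $Y=P_g$.

The path variables after $X$, up to $Y$, have range $\{0,\on,\al\}\cup V(J)$. Each copies its predecessor on the path, except that $P_i=\delta(q,S_i)$, where $q$ is the predecessor's value and, for $v\in V(J)$,
\[
\begin{aligned}
\delta(0,s)&=s, &\qquad \delta(\on,s)&=\begin{cases}\on&\text{if }s\ne0,\\0&\text{if }s=0,\end{cases}\\
\delta(\al,s)&=\al, & \delta(v,s)&=\begin{cases}v&\text{if $s=0$ or $s$ is adjacent to $v$},\\ \al&\text{otherwise.}\end{cases}
\end{aligned}
\]
Let $\phi$ say that $Y\notin\{\on,\al\}$. All actual values are $0$, so AC1 holds for $X=0$. AC3 holds because the empty set never satisfies AC2.

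Suppose that $s_1,\dots,s_g$ is a clique. Take the witness that sets each $S_i$ to $s_i$ and has $x'=\on$. In (a) we get $Y=\on$. In every intervention in (b$^u$), induction gives $P_i\in\{0,s_1,\dots,s_i\}$. So (b$^u$) holds, and hence so does (b$^o$).

Conversely, take a witness under either definition. It satisfies (b$^o$). No path variable is in $\vec W$, and $x'=\on$, since otherwise (a) would contradict (b$^o$) with $\vec Z'=\emptyset$. Let $s_i$ be the value of $S_i$ under $\vec W\gets\vec w$.

If some $s_i$ is $0$, take the least such $i$. Then $P_i=0$ in (a), so $Y$ has the same value in (a) as in (b$^o$) with $\vec Z'=\{P_i\}$, a contradiction. Thus every $s_i$ is a vertex of $J$. If $i<j$ and $s_i$ is not adjacent to $s_j$, take $\vec Z'=\{P_{i-1}\}$, or $\vec Z'=\emptyset$ if $i=1$. Then $P_i=s_i$ and $P_j=\al$, contradicting (b$^o$). So the $s_i$ form a clique.

For NP-hardness, apply the second construction to the tree with just the $2g+1$ vertices $X$, $P_i$, and $S_i$. This takes polynomial time.
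\end{proof}

The degree bound in Theorem~\ref{ouupper} cannot be dropped. The quantification over subsets of $\vec W$, which raises the complexity in \cite{ACHI}, also makes fewer classes of networks tractable.

\begin{theorem}\label{four}
There is a class $\G$ of breadth $4$ for which $L^u(\G)$ is NP-hard.
\end{theorem}
\begin{proof}[Proof outline]
We take two long paths whose vertices all have a common parent. Leaving that parent out of $\vec W'$ tests whether a value was chosen or merely copied. This forces a separate choice at each vertex, and the choices on the two paths are compared in pairs. Appendix~\ref{appC} has the full proof.
\end{proof}

\subsection{The classification}

\begin{theorem}\label{main}
Let $\G$ be a recursively enumerable class of networks.
\begin{enumerate}
\item[(a)] $L^m(\G)$ is in P if $\G$ has bounded width, and is W[1]-hard otherwise.
\item[(b)] $L^o(\G)$ is in P if $\G$ has bounded breadth, and is W[1]-hard otherwise.
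\item[(c)] $L^u(\G)$ is in P if $\G$ has bounded breadth and bounded out-degree, and is W[1]-hard if $\G$ has unbounded breadth.
\end{enumerate}
\end{theorem}
\begin{proof}
Parts (b) and (c) are Theorems~\ref{ouupper} and~\ref{oulower}, and the algorithm in (a) is Theorem~\ref{mupper}. For hardness in (a), let $(J,g)$ be an instance of \textsc{Clique}, where we may assume that $g\ge2$ and $J$ has an edge. This is a binary CSP of order $g$ in which every $R_{ij}$ is the adjacency relation. Enumerate $\G$ until a network of width at least $g^\gamma$ appears, and apply Theorem~\ref{embed}. The network and the auxiliary string depend only on $g$, so the reduction has the required form.
\end{proof}

These lower bounds let the ranges grow. For ranges of fixed size, a width that grows very slowly does no harm, by Theorem~\ref{mupper}. The natural threshold is then polylogarithmic, as in \cite{KT}. We use the following assumption, a nonuniform version of the belief that NP requires exponential time.
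\begin{description}
\item[(E)] For some $\varepsilon>0$ and all large $g$, deciding 3-colorability of $g$-vertex graphs requires circuits of size $2^{g^\varepsilon}$.
\end{description}

\begin{theorem}\label{fixed}
Let $\G$ be any class of networks, and consider only models with ranges of size at most a constant $r$.
\begin{enumerate}
\item[(a)] If $\G$ has bounded width, then $L^o(\G)$, $L^u(\G)$, and $L^m(\G)$ are in P.
\item[(b)] Assume (E), and let $r\ge3^\gamma$. Then $L^m(\G)$ is decidable in time $2^{(\log N)^{O(1)}}$ if and only if there is an $e$ such that $\wid(G)\le(\log|G|)^e$ for all sufficiently large $G\in\G$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), a cause lies in $G_Y$, so we discard the other variables. Bounded width bounds the in-degree. Once the context is substituted, there are only finitely many possible equations, so they can be recorded by labels on the vertices and edges of $G_Y$. So can $\vec X$, $\vec x$, and $\phi$. An assignment or an intervention is described by $r$ sets of vertices, and it is a first-order property of these sets that an assignment solves the equations under an intervention. Hence AC1--AC3 form a fixed monadic second-order sentence. By Courcelle's theorem \cite{Cou}, such a sentence can be evaluated in polynomial time on labeled graphs of bounded treewidth.

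For (b), sufficiency follows from Theorem~\ref{mupper}. Suppose that the condition fails and that a quasipolynomial algorithm exists. For each $e$ there are arbitrarily large $G\in\G$ with $\wid(G)>(\log|G|)^e$. Put $g=\lfloor\wid(G)^{1/\gamma}\rfloor$, so that $\log|G|\le(g+1)^{\gamma/e}$. Three-colorability of a $g$-vertex graph is a binary CSP of order $g$ with $|\Delta|=3$. Hardwiring $G$ and the string from Theorem~\ref{embed} gives circuits for it of size $2^{(\log|G|)^{O(1)}}=2^{g^{O(1/e)}}$. For large $e$, this contradicts (E).
\end{proof}

\section{Responsibility and Blame}\label{resp}

Chockler and Halpern \cite{CH} refined causality to a numerical measure. Under the original and updated definitions, the \emph{degree of responsibility} of $\vec X=\vec x$ for $\phi$ is $0$ if it is not a cause. Otherwise it is $1/(k+1)$, where $k$ is the least number of variables of $\vec W$ that a witness sets to non-actual values \cite{CH,ACHI}.

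Under the modified definition, the degree of responsibility of $X=x$ is $0$ if it is not part of a cause. Otherwise it is $1/k$, where $k$ is the least value of $|\vec X|+|\vec W|$ over causes containing $X=x$ and their witnesses \cite{H16,AHL}.

The \emph{degree of blame} is the expected degree of responsibility over an explicitly listed distribution on pairs $(M,\vec u)$. Some versions first replace $M$ by $M_{\vec X\gets\vec x}$, which makes no difference below.

\begin{theorem}
Let $\G$ be recursively enumerable. Parts (b) and (c) of Theorem~\ref{main} also hold for computing the degrees of responsibility and blame. Under the modified definition, computing these degrees and deciding whether $X=x$ is part of a cause are in FPT if $\G$ has bounded width, and are W[1]-hard otherwise.
\end{theorem}
\begin{proof}
The changes made to a witness in the proof of Theorem~\ref{ouupper} never increase its number of non-actual values. So the enumeration there finds an optimal witness. For the modified definition, consider each of the $3^{|\V|}$ pairs of disjoint sets $(\vec X,\vec W)$. Whether some $\vec x'$ completes the pair to a witness is a CSP on the moral graph of $G_Y$, to which T4 applies. The answers determine all causes and all degrees of responsibility. Blame is obtained by summing.

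For hardness, responsibility is positive exactly for causes or, under the modified definition, for parts of causes. So we can use the reductions of Theorems~\ref{oulower} and~\ref{main}(a), the latter with condition (iii) of Theorem~\ref{embed}. In both, the candidate cause has a constant equation, so blame equals responsibility when the distribution is concentrated on one pair.
\end{proof}

\appendix

\section{Proof of Theorem~\ref{supply}}\label{appA}

Let $G$ be a funnel with sink $Y$. Fix the constants $\beta=2254$ and $t=12\beta$. Let $m$ be a sufficiently large fixed power of $k$, as required in Step~3. We assume that $\tw(G)$ is at least a sufficiently large fixed power of $m$, as required in Step~1.

\paragraph{Step 1: a wall with many turns.}
Let $K$ be a wall of treewidth at least $m$. Replace each edge of $K$ by a path with $6t$ interior vertices, divided into $2t$ consecutive triples. For each triple, add a new vertex adjacent to its three members. The resulting graph is planar, has maximum degree $3$, and has $O(m^2)$ vertices. By T2, $G$ contains a subdivision of it.

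At each added vertex, two of the three edges are both incoming or both outgoing. Reroute the path through the two corresponding legs, and discard the third leg and the bypassed segment. This gives a subdivision $H\subseteq G$ of $K$.

Call the paths of $H$ that replace edges of $K$ \emph{strands}. Call a vertex of degree $2$ in $H$ a \emph{turn} if its two edges in $H$ are both incoming or both outgoing. Every strand has at least $2t$ turns in its interior.

\paragraph{Step 2: balancing the degrees.}
Start with $H$. While some vertex other than $Y$ has no outgoing edge, add one of its outgoing edges in $G$, together with the head of that edge. Call the added edges \emph{exits}. The result is a funnel $G_1$ with sink $Y$ and out-degree at most $3$. The tail of an exit has out-degree $1$ and is not a source. The two edges at a relay of $G_1$ are both in $H$ or are both exits.

Suppress the relays of $G_1$. Call a vertex a \emph{junction} if it has degree $3$ in $H$ and satisfies $1\le\mathrm{indeg}\le\mathrm{outdeg}$.

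Consider a non-junction $s$ with in-degree $1$ and out-degree $2$. Its outgoing edges are its only edges in $H$, so its incoming edge is made of exits. The tail $s^-$ of that edge has out-degree $1$ and is neither a source nor a relay. So $s^-$ has in-degree at least $2$. The edges $s^-\to s$ form a matching. Contract them all, and call the result $\Sigma$. Since each $s^-$ has out-degree $1$, $\Sigma$ is acyclic. By T1, $\tw(\Sigma)+1\ge(m+1)/2$.

Each vertex of $\Sigma$ is of exactly one of the following kinds:
\begin{itemize}
\item a source;
\item a junction;
\item an \emph{absorber}, whose \emph{excess} $\mathrm{indeg}-\mathrm{outdeg}$ is positive;
\item a \emph{cross}, that is, a non-junction with $\mathrm{indeg}=\mathrm{outdeg}=2$.
\end{itemize}

The two children of a cross are distinct. Otherwise its outgoing edges would give two directed paths of $H$ with the same ends, since all edges entering a contracted pair enter $s^-$. These paths would form a cycle with at most two turns. But every cycle of $H$ contains a whole strand.

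\paragraph{Step 3: creating sources.}
In this step we contract small neighborhoods, find a subgraph of maximum degree $3$, and cut at vertices that it does not use. Korhonen \cite{Kor} used this device to find induced grid minors.

Call a cross \emph{deep} if all vertices within distance $2$ of it are crosses. Choose a maximal set of deep crosses at pairwise distance at least $5$, and call its members \emph{centers}. By the last paragraph of Step~2 and acyclicity, each center has four distinct neighbors. The center and these neighbors form a \emph{star}, and different stars are disjoint.

Contracting all stars leaves a graph with $\tw+1\ge(m+1)/10$. By T2, T3, and the choice of $m$, that graph contains a subdivided wall $H'$ of treewidth at least $k$. Represent each edge of $H'$ by an edge of $\Sigma$. At most three of these edges meet any star, so each center has a neighbor that meets none of them. Pick one such neighbor for each center, and let $O$ be the set picked. A star remains connected without this neighbor, so $H'$ is a minor of $\Sigma-O$.

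Let $\Sigma'$ be obtained from $\Sigma$ by deleting all edges that enter $O$. Then $\tw(\Sigma')\ge k$.

The tail of a deleted edge is within distance $2$ of a center, so it is a cross of $\Sigma$ and has two distinct children. Members of $O$ are at pairwise distance at least $3$. So this tail is not in $O$, and loses exactly one outgoing edge. Thus $\Sigma'$ is a funnel in which the members of $O$ have become sources and their former parents have become absorbers. All other vertices keep their degrees and kinds.

\emph{In $\Sigma'$, every cross is within distance $5$ of a non-cross.} Indeed, in $\Sigma$ a cross that is not deep is within distance $2$ of a non-cross. A deep cross is within distance $4$ of a center, and hence within distance $5$ of $O$. Follow the corresponding path up to its first vertex that is not a cross of $\Sigma'$. No edge of this segment was deleted, because both ends of a deleted edge are non-crosses of $\Sigma'$.

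\paragraph{Step 4: every set is entered by many edges.}
Let $U$ be any set of non-source vertices of $\Sigma'$. Let $p$ and $q$ be the numbers of edges of $\Sigma'$ entering and leaving $U$. Let $a$ be the total excess of the absorbers in $U$, let $j$ be the number of junctions in $U$, and put $\mu=p+q+a$. We prove that
\begin{equation}\label{expand}
|U|\le16\beta p
\end{equation}
by combining three inequalities.

First, sum $\mathrm{indeg}-\mathrm{outdeg}$ over $U$. A cross contributes $0$ and a junction at least $-2$, so $p-q\ge a-2j$. That is,
\begin{equation}\label{one}
\mu\le2p+2j .
\end{equation}

Second, call an edge \emph{special} if it enters $U$, leaves $U$, or is incident with a non-cross in $U$. An absorber of excess $e$ has degree at most $e+6\le7e$, and a junction has degree at most $6$. So there are at most $7(\mu+j)$ special edges.

Every non-cross in $U$ is an end of a special edge. For a cross in $U$, the path found at the end of Step~3 contains a special edge, since it either leaves $U$ or ends at a non-cross in $U$. So the cross is joined to an end of a special edge by a path of length at most $4$ that consists of crosses. Crosses have degree $4$, so each end accounts for at most $1+4+12+36+108=161$ vertices. Since $2\cdot161\cdot7=\beta$,
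\begin{equation}\label{two}
|U|\le\beta(\mu+j).
\end{equation}

Third, give each junction in $U$ three \emph{arms}: the initial segments of its three strands, each ending at the $t$-th turn. The $3j$ arms share no edges and no turns. Each is a walk in $\Sigma$, because turns are not relays and only exits were contracted in forming $\Sigma$. Call an arm \emph{broken} if it contains a deleted edge or a vertex outside $U$.

Walk along a broken arm from its junction to the first edge that was deleted or that leads outside $U$. If this edge is in $\Sigma'$, it is counted by $p+q$. Otherwise its head is a source of $\Sigma'$, so its end in $U$ is its tail. That tail is an absorber and is the tail of no other deleted edge. Hence at most $p+q+a=\mu$ arms are broken.

An unbroken arm has $t$ turns, all lying in vertices of $U$, and a vertex of $\Sigma$ contains at most two turns. Hence at most $2|U|/t$ arms are unbroken. So $3j\le\mu+2|U|/t$, and (\ref{one}) gives
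\begin{equation}\label{three}
j\le2p+2|U|/t .
\end{equation}

Now (\ref{two}), (\ref{one}), and (\ref{three}) yield
\[
|U|\le\beta(2p+3j)\le8\beta p+\frac{6\beta}{t}|U|=8\beta p+\frac{|U|}2,
\]
which proves (\ref{expand}).

\paragraph{Step 5: the paths.}
Give each edge of $\Sigma'$ capacity $16\beta$. Add a new source, with edges of infinite capacity to all sources of $\Sigma'$. Add a new sink, with an edge of capacity $1$ from each of the $n$ non-sources of $\Sigma'$.

A finite cut has a set $U$ of non-sources on its sink side. Its capacity is $16\beta p+n-|U|$, which is at least $n$ by (\ref{expand}). So there is an integral flow of value $n$. It decomposes into directed paths from sources, one ending at each non-source. Give each source its trivial path. Out-degrees are at most $3$, so each vertex lies on at most $48\beta+1$ paths.

Finally, undo the contractions and suppressions in $\Sigma'$. This gives a funnel $D\subseteq G_1$ with sink $Y$. It has $\Sigma'$ as a minor, so $\tw(D)\ge k$. Every non-relay of $D$ belongs to a vertex of $\Sigma'$, and each path expands to a directed path starting at a source of $D$. For a contracted pair $s^-,s$, use its path twice, once ending at $s^-$ and once at $s$. Then $D$ is $(96\beta+2)$-supplied. Taking $C$ at least this large, and large enough for Step~1, proves the theorem. \qed

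\section{Proof of Theorem~\ref{embed}}\label{appB}

Variables not mentioned below have the constant equation $\bot$, and no equation uses the context.

Suppose first that some vertex $Y$ has at least $g$ parents. Let $\vec X$ consist of $g$ of them, with range $\Delta\cup\{\bot\}$ and constant equation $\bot$. Let $Y=\top$ if $\vec X$ holds a solution of $\Gamma$, and $Y=\bot$ otherwise. The set $\{Y\}$ satisfies AC2. A set not containing $Y$ does so if and only if it contains $\vec X$ and $\Gamma$ is solvable. The three statements are therefore equivalent.

Now suppose that all in-degrees are less than $g$, and let $Y$ attain the width of $G$. Take a tree decomposition of $G_Y$ and add to each bag the parents of its members. This gives a decomposition of the moral graph, so $\tw(G_Y)+1\ge g^{\gamma-1}$.

Take $\gamma$ to be large, and in particular at least $2C+1$. By Theorem~\ref{supply}, T1, and T2, there is a $C$-supplied funnel $D\subseteq G_Y$ with sink $Y$ such that the graph $D^\circ$ obtained by suppressing its relays has a $g\times g$ grid minor. Let $B_{ij}$ be the branch sets of this minor. The auxiliary string lists $D$, the paths $Q_V$, and the $B_{ij}$. They can be found by exhaustive search.

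\paragraph{Moving $\Gamma$ to $D^\circ$.}
We use the grid encoding of \cite{GSS,Grohe}. Each vertex $T$ of $D^\circ$ is to receive a label from a set $\Lambda_T\subseteq\Delta^2$. This set is $R_{ij}$ if $T\in B_{ij}$ with $i\ne j$, the diagonal if $T\in B_{ii}$, and $\Delta^2$ otherwise. We impose the following constraints on edges of $D^\circ$.
\begin{itemize}
\item The ends of an edge within a branch set have equal labels.
\item The ends of an edge between $B_{ij}$ and $B_{i,j+1}$ have equal first components.
\item The ends of an edge between $B_{ij}$ and $B_{i+1,j}$ have equal second components.
\end{itemize}
In a labeling that satisfies these constraints, row $i$ has a common first component $a_i$. Column $j$ has a common second component, which equals $a_j$ because of $B_{jj}$. So $B_{ij}$ is labeled $(a_i,a_j)$. It follows that such a labeling exists if and only if $\Gamma$ is solvable.

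\paragraph{The model.}
For a non-relay $V$ of $D$, let $I(V)=\{T:V\text{ lies on }Q_T\}$. Then $V\in I(V)$ and $|I(V)|\le C$. For any vertex $P$ of $D$, let $\hat P$ be the first non-relay reached by walking backwards from $P$, so that $\hat P=P$ for non-relays. For a relay $P$, put $I(P)=I(\hat P)$.

The range of $V\in D$ consists of the tuples in $\prod_{T\in I(V)}\Lambda_T$, the value $\bot$, and, unless $V$ is a source of $D$, the value $\top$. Its size is at most $|\Delta|^{2C}+2\le|\Delta|^\gamma$. The equations use only parents in $D$. A source has the constant equation $\bot$, and a relay copies its parent. Any other vertex $V$ follows the first of these rules that applies.
\begin{enumerate}
\item If a parent has value $\top$, then $V=\top$.
\item If a parent has value $\bot$, then $V=\bot$.
\item Otherwise, form a tuple by copying each coordinate $T\in I(V)$ from the predecessor of $V$ on $Q_T$. For each parent $P$, test the constraint on the edge $\hat P\to V$ of $D^\circ$, using coordinate $\hat P$ of the value of $P$ and coordinate $V$ of the new tuple. If all tests succeed, $V$ is this tuple. If not, $V=\bot$.
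\end{enumerate}
The copying in rule 3 is well defined: if $Q_T$ contains a relay $P$, it also contains $\hat P$, so $T\in I(P)$. Circuits for these equations can be built in polynomial time.

\paragraph{Correctness.}
Let $\vec X$ be the set of sources of $D$. All actual values are $\bot$, so AC1 holds.

Consider an intervention in AC2 for a subset of $\vec X$. It never produces $\top$. Every vertex of $D$ has a path to $Y$ in $D$, so if any vertex of $D$ has value $\bot$, then so does $Y$. It follows that no strict subset of $\vec X$ satisfies AC2. It also follows that a witness for $\vec X$ must set every source to a tuple and must have $\vec W$ disjoint from $D$.

Such settings of the sources correspond exactly to labelings $\lambda$, where $\lambda(T)$ is coordinate $T$ at the first vertex of $Q_T$. By induction, each $V\in D$ then has value either $\bot$ or the restriction of $\lambda$ to $I(V)$. No vertex has value $\bot$ if and only if $\lambda$ satisfies all edge constraints. This proves that (i) and (ii) are equivalent.

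Clearly (ii) implies (iii). For the converse, each non-source of $D$ satisfies AC2 by itself, since it can be set to $\top$. By AC3, a cause that contains a source therefore contains no non-source of $D$. Nor does it contain a variable outside $D$, since those have no influence on $Y$. So it is a subset of $\vec X$, and hence equals $\vec X$. \qed

\section{Proof of Theorem~\ref{four}}\label{appC}

Let $(J,g)$ be an instance of \textsc{Clique}. The network has two paths $P_1\to\dots\to P_g$ and $P'_1\to\dots\to P'_g$, and three further vertices $X$, $R$, and $Y$. The vertex $R$ is a parent of every $P_i$ and $P'_i$. The parents of $Y$ are $X$, $R$, $P_g$, and $P'_g$. An exposed set contains at most one vertex of each path, so the breadth is $4$.

The variables $X$, $R$, and $Y$ are binary, and $X$ and $R$ have the constant equation $0$. Let $\Omega=\{\on\}\cup(\{1,\dots,g\}\times V(J))$. The path variables have range $\{0,\al\}\cup V(J)\cup\Omega$. Define $\delta_i(v,r)$ by the following table.
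\[
\begin{array}{c|cccc}
 & v=0 & v\in V(J) & v\in\Omega & v=\al\\\hline
r=0 & 0 & 0 & \al & \al\\
r=1 & \al & (i,v) & v & \al
\end{array}
\]
Let $P_1=\on$ if $R=1$, and $P_1=0$ otherwise. Let $P_{i+1}=\delta_i(P_i,R)$. The second path has the same equations.

Say that $(i,v)$ and $(j,v')$ \emph{conflict} if $i=j$ and $v\ne v'$, or if $i\ne j$ and $v$ is not adjacent to $v'$. Write $p=\delta_g(P_g,R)$ and $p'=\delta_g(P'_g,R)$. Let $Y=1$ if and only if $X=R=1$, or one of $p,p'$ is $\al$, or $p$ and $p'$ are conflicting pairs. All actual values are $0$. We show that $X=0$ is a cause of $Y=0$ under the updated definition if and only if $J$ has a $g$-clique. Only AC2 is in question.

Given a clique $v_1,\dots,v_g$, take the witness that sets $R$ to $1$, sets both $P_i$ and $P'_i$ to $v_i$, and has $x'=1$. Condition (a) holds. Consider a set $\vec S$ in (\ref{bu}). If $R\notin\vec S$, every path variable outside $\vec S$ is $0$, and $p=p'=0$. If $R\in\vec S$, every such variable is $\on$ or some $(i,v_i)$, and so are $p$ and $p'$. In both cases $Y=0$.

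Conversely, take a witness. Comparing (a) with (\ref{bu}) for $\vec S=\vec W$ shows that $Y\notin\vec W$ and $c(R)=1$. If $c(P_i)=0$, then $\vec S=\{R,P_i\}$ gives $p=\al$. If $c(P_i)\in\Omega\cup\{\al\}$, then $\vec S=\{P_i\}$ does. Either would contradict (\ref{bu}). So $c(P_i)$ is a vertex $v_i$ of $J$, and likewise $c(P'_j)$ is a vertex $v'_j$.

Taking $\vec S=\{R,P_i,P'_j\}$ gives $p=(i,v_i)$ and $p'=(j,v'_j)$, and these cannot conflict. Hence $v_i=v'_i$ for all $i$, and the $v_i$ form a clique. The reduction takes polynomial time. \qed

\end{document}
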